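# Adaptive Passivity-Based Pose Tracking of Cable-Driven Parallel Robots with Axially Elastic Cables Using Only Winch Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper proves that the payload of an over-constrained cable-driven parallel robot (CDPR) can track a pose trajectory asymptotically when the cables stretch and only the winch angles are measured. The cables are modeled as massless, straight, nonlinear springs that share one unknown stiffness parameter. This parameter and the payload's inertial parameters lie in known compact sets, the geometry and winch inertias are known, and the measurements are noise-free. The reference is smooth, has bounded derivatives, and stays in a compact part of the wrench-closure workspace. The controller combines any strictly positive real compensator and any standard attitude error with additional high-gain loops, and it needs no persistent excitation. From initial conditions close to the reference, the tensions remain within a prescribed tolerance of their nominal values. With a start-up phase, convergence with taut cables holds from every compact set of taut states in the same workspace component on which the elastic forward kinematics have a unique solution.

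## I. INTRODUCTION

Over-constrained cable-driven parallel robots (CDPRs) position a rigid payload with more than six tensioned cables. Their most readily available measurements are the winch angles, from which the payload pose is usually computed as if the cables were rigid. Cables stretch, however, by an amount that depends on their stiffness and on the load, both of which are uncertain. Driving the computed pose error to zero therefore need not drive the true error to zero.

Cheah, Hayes, and Caverly [1] extended passivity-based adaptive control [2] to CDPR pose tracking with any strictly positive real (SPR) compensator and several attitude parameterizations. Their main result [1, Theorem 2] gives asymptotic tracking with an unknown payload. It assumes rigid cables, payload-dominated dynamics, exact knowledge of the pose and velocity, and that the commanded wrench can be produced. Its proof also takes the attitude error to stay away from singularities. Flexible cables with winch-based pose estimates are examined in [1] only by simulation, and their analysis is left as future work.

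Elastic cables have been treated by singular perturbation and cascade designs that feed back the payload pose [3]–[5], and by passivity for a single degree of freedom [6]. For the related flexible-joint manipulator, the adaptive designs [7]–[9] use link-side feedback, while the motor-side observer of [10] uses a known model. Adaptive and robust output feedback results such as [11]–[13] measure the coordinate that is to be tracked. In the present problem that coordinate is not measured, and the winch motion that would produce it is unknown.

This paper obtains the conclusion of [1, Theorem 2] for axially elastic cables. The contributions are:

1. Asymptotic tracking for cables of any finite stiffness, described by one unknown parameter, with winch inertia included.
2. Feedback from the winch angles alone, with no pose, velocity, or force sensor and no excitation condition.
3. A proof that the cables stay taut and that the singularities of the attitude error are avoided.

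No earlier result with these properties is known to the author. In exchange, the controller needs parameter bounds, a smoother reference, and sufficiently high gains. Cable mass and transverse vibration, which are simulated in [1], are not covered.

Several ingredients are borrowed. The attitude errors and SPR feedback come from [1], the use of a regressor evaluated on the reference from [14], and sensorless force feedback from [15]. Unmeasured derivatives are removed by integration by parts, as in [12], and the parameter estimate is filtered in the spirit of high-order tuners [16]. Redundancy has been used for CDPR calibration in [17]. The new steps are a proof that wrench closure separates pose from stiffness, and a feedback variable that approximates the pose error through its second derivative yet can be implemented from the encoders.

Section II states the model. Section III gives the controller and its analysis. Section IV works through an example, and Section V concludes.

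## II. Preliminaries

### A. Notation, Definitions and Theorems

Smooth means $C^\infty$, $|\cdot|$ is the Euclidean or induced norm, and vector inequalities are entrywise. The $\mathcal L_2$ and $\mathcal L_\infty$ norms on $[0,t]$ are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. An inequality written with $\|\cdot\|$ holds for both choices, and
$$\|y\|_*=\|y\|+\|\dot y\|+\|\ddot y\|.$$

If $\varepsilon\dot\zeta=y-\zeta$ with $0<\varepsilon\le1$, Young's convolution inequality gives
$$\|\zeta-y\|=\varepsilon\|\dot\zeta\|\le\varepsilon\|\dot y\|+|\zeta(0)-y(0)|.\tag{1}$$

A $6\times6$ SPR compensator $G_c$ has a realization $(A_c,B_c,C_c)$ with
$$P_cA_c+A_c^\top P_c=-Q_c,\qquad P_cB_c=C_c^\top,\qquad P_c,Q_c>0.$$
As usual, $G_c(0)+G_c(0)^\top>0$, so $B_c$ has full column rank [18].

Two further standard facts are used. A signal in $\mathcal L_2$ with bounded derivative tends to zero [18]. A smooth map that is injective on a compact set, and has injective differential there, embeds a neighborhood of that set. By the tubular neighborhood theorem, it then has a smooth left inverse defined near the image [19].

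### B. CDPR Kinematics and Dynamics

Let $\rho\in\mathbb R^3\times SO(3)$ be the payload pose and $\nu\in\mathbb R^6$ its linear and angular velocity. Let $\ell(\rho),L,T\in\mathbb R^m$ be the geometric cable lengths, the unstretched paid-out lengths, and the tensions. While $T>0$, the model is
$$M(\rho)\dot\nu+D(\rho,\nu)\nu+g(\rho)=\Pi^\top(\rho)T,\qquad \dot\ell=-\Pi(\rho)\nu,\tag{2}$$
$$J\ddot L=T-u,\qquad L_i=\psi_i(\ell_i(\rho),T_i,c).\tag{3}$$
The input $u_i$ is the winch torque divided by the winch radius. The known diagonal matrix $J>0$ contains the reflected winch inertias. **Only $L$ is measured.**

The left side of the equation of motion in (2) is linear in the payload's inertial parameters $a$. These lie in a known compact set $\mathcal A$, on which $M>0$. The compliance $c$ lies in a known interval $\mathcal C=[c_-,c_+]\subset(0,\infty)$. The known functions $\psi_i$ are smooth on $(0,\infty)^3$ and satisfy
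$$\partial_\ell\psi_i>0,\qquad\partial_T\psi_i<0,\qquad\partial_c\psi_i<0.$$
Hooke's law, $\psi_i=\ell_i/(1+cT_i)$ with $c=1/(EA)$, is an example. The tension is thus a smooth function of $\rho$, $L$, and $c$.

A pose has *wrench closure* if $\Pi$ has rank six and $\Pi^\top n=0$ for some $n>0$. Fix a connected open set $\mathcal W$ of such poses, on which $\ell$ is smooth and positive. Projecting positive null vectors onto nearby kernels and using a partition of unity gives a smooth null vector $n(\rho)\ge1$ on $\mathcal W$.

The pose error $p\in\mathbb R^6$ relative to $\rho_d$ consists of the position error and any of the attitude errors of [1]:

- the difference of unconstrained attitude parameters, assumed regular on $\mathcal W$;
- the vector part of the error quaternion, with positive scalar part;
- the vector of the antisymmetric part of the error direction cosine matrix.

Each choice is a coordinate chart near $\rho_d$, with smooth inverse $\rho=\chi(\rho_d,p)$. Bounds on $p$ always refer to this chart.

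A *reference* is a smooth pose trajectory $\rho_d$, with velocity $\nu_d$, and a smooth pretension $T_{pt}$ satisfying $\Pi^\top(\rho_d)T_{pt}=0$. For compact $\mathcal K\subset\mathcal W$, the class $\mathcal R(\mathcal K,\mu)$ consists of references with $\rho_d(t)\in\mathcal K$ for which $\nu_d$, $T_{pt}$, and their first five derivatives are bounded by $\mu$.

In the chart, $\nu$ is affine in $\dot p$ with an invertible coefficient $P(t,p)$. Multiplying (2) by $P^\top$ gives
$$\bar M(t,p)\ddot p+Y(t,p,\dot p)a=\bar\Pi^\top(t,p)T,\tag{4}$$
where $\bar M=P^\top MP$, $\bar\Pi=\Pi P$, and $Y$ is known. Define
$$W(t)=Y(t,0,0),\qquad \bar\Pi_d=\bar\Pi(t,0),\qquad U=\bar\Pi_d(\bar\Pi_d^\top\bar\Pi_d)^{-1}.$$
The *nominal tension*, which moves the payload $a$ exactly along the reference, is
$$T_a=T_{pt}+UWa.$$
Taking $T_{pt}$ to be a large multiple of $n(\rho_d)$ makes $T_a$ exceed any given floor for all $a\in\mathcal A$.

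## III. Control Formulation and Passivity & Stability Analyses

The controller is first written in a form suited to analysis, which contains unmeasured signals. Lemma 2 then realizes it exactly from $L$.

### A. Adaptive Feedforward-Based Control

Choose symmetric matrices $\Lambda,\Upsilon>0$ and any SPR compensator. The remaining gains are scalars $k\ge1$ and $\theta,\varepsilon,\eta\in(0,1]$. The feedback variable $\xi$ and the compliance estimate $\hat c$ are defined in Section III-B. Set
$$s=\dot\xi+\Lambda\xi,\qquad \dot x_c=A_cx_c+B_cs,\qquad \dot s_r=-C_cx_c,\tag{5}$$
$$w=k(s-s_r),\qquad \alpha=\dot s+C_cx_c,\qquad \dot{\hat a}=-\Upsilon W^\top(w+\alpha).\tag{6}$$
Note that $\dot w=k\alpha$. When $w=0$, the signal $s$ behaves as the velocity of a unit mass in negative feedback with $G_c$.

Pass $\zeta_0=(\hat a,w)$ through six lags, write $\zeta_6=(a_f,w_f)$, and define the commanded tension $\hat T$:
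$$\varepsilon\dot\zeta_j=\zeta_{j-1}-\zeta_j\quad(1\le j\le6),\qquad \hat T=T_{pt}+U(Wa_f-w_f).\tag{7}$$
Let $\tilde T=T-\hat T$. For $j=1,2$, let
$$L^{[j]}=\frac{d^j}{dt^j}\psi(\ell(\rho_d),\hat T,c')\Big|_{c'=\hat c},$$
where $c'$ is held constant during differentiation. With $e_0=\tilde T$, the winch input is
$$\theta\eta\dot e_j=e_{j-1}-e_j\quad(1\le j\le4),\qquad u=\hat T-JL^{[2]}-\eta^{-2}J(e_4+\eta\dot e_4).\tag{8}$$

With $\tilde a=\hat a-a$, define $z$ and $\Delta$ by
$$z=W\tilde a-w,\qquad \bar M\alpha=z+\Delta.\tag{9}$$
Thus $\Delta$ collects every departure from the ideal adaptive error dynamics.

### B. Feedback Variable Formulation from Winch Measurements

**Lemma 1.** *Let $\mathcal K\subset\mathcal W$ and $\mathcal T\subset(0,\infty)^m$ be compact. There are $r_0>0$ and a smooth map $F=(F_p,F_c)$, with bounded derivatives and $F_c\in[c_-/2,2c_+]$, such that*
$$F(\rho_d,L,T)=(p,c)$$
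*whenever $\rho_d\in\mathcal K$, $|p|\le r_0$, $T\in\mathcal T$, $c\in\mathcal C$, and $L=\psi(\ell(\chi(\rho_d,p)),T,c)$.*

*Proof.* Fix $\rho_d$ and $T$, and compare two pairs $(p,c)$ and $(p',c')$. The mean value theorem gives
$$L-L'=S\big[\ell-\ell'-b(c-c')\big],$$
where $S$ is diagonal. The diagonal entries of $S$ and the entries of $b$ lie in a fixed compact subset of $(0,\infty)$. Also,
$$\ell-\ell'=-\bar\Pi_d(p-p')+O(r_0|p-p'|).$$

The matrix $[\bar\Pi_d\ \ b]$ is injective. Indeed, multiplying $\bar\Pi_dx+by=0$ by $n^\top(\rho_d)$ gives $(n^\top b)y=0$. Since $n^\top b>0$, it follows that $y=0$ and then $x=0$. By compactness, the smallest singular value of this matrix has a uniform positive lower bound.

For small $r_0$, therefore, $|L-L'|$ is at least a fixed multiple of $|p-p'|+|c-c'|$. The map $(\rho_d,p,T,c)\mapsto(\rho_d,L,T)$ is thus injective, with injective differential, on the stated compact set. Take the $(p,c)$ component of a smooth left inverse, and use a cutoff to blend it with the constant $(0,c_-)$ outside a small neighborhood of the image. ∎

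In physical terms, a change of compliance lengthens every cable, whereas at a wrench-closure pose no small motion of the payload does.

Since $T$ is unmeasured, $F$ is evaluated at the commanded tension:
$$(\hat p,\hat c)=F(\rho_d,L,\hat T),\qquad B=\partial_TF_p(\rho_d,L,\hat T).$$
The feedback variable adds a first-order correction:
$$\eta\dot B_1=B-B_1,\qquad\eta\dot B_2=B_1-B_2,\qquad \xi=\hat p+B_2\tilde T,\tag{10}$$
with $B_1(0)=B_2(0)=B(0)$. Wherever Lemma 1 applies,
$$\xi-p=E\tilde T,\qquad E=B_2-\bar B,\qquad\bar B=\int_0^1\partial_TF_p(\rho_d,L,\hat T+\tau\tilde T)\,d\tau.\tag{11}$$

**Lemma 2.** *The control law (5)–(8), (10) is realized by a smooth, finite-dimensional, time-varying system whose only input is $L$.*

*Proof.* Consider a system
$$\dot X=A_XX+H_2\ddot y+H_1\dot y+h$$
with time-varying coefficients. Put $H=A_XH_2-\dot H_2+H_1$. Differentiation shows that the substitution $X'=X-H_2\dot y-Hy$ makes this system equivalent to
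$$\dot X'=A_XX'+(A_XH-\dot H)y+h.\tag{12}$$

Let $X$ collect $s_r,x_c,\hat a$, $\zeta_1,\dots,\zeta_6$, and $e_1,\dots,e_4$. Its equations are linear, with inputs $\xi,\dot\xi,\ddot\xi,\tilde T$ and coefficients that are known functions of time. Assign level $0$ to $(s_r,x_c,\hat a)$, level $j$ to $\zeta_j$, and level $j+1$ to $e_j$. The matrix $A_X$ raises levels by at most one.

First apply (12) with $y=\xi$. Here $H_2$ is supported on level $0$, and $H_1$ on levels at most $1$. The substitution changes only levels at most $1$. The new system contains $\xi$ undifferentiated, on levels at most $2$.

Next substitute $\xi=\hat p+B_2\tilde T$ and $\tilde T=J\ddot L+u-\hat T$. The only unmeasured signal left is $\ddot L$. It enters linearly, on levels at most $2$. Its coefficient has two available derivatives, since (10) supplies $\dot B_2$ and $\ddot B_2$. Applying (12) with $y=L$ removes $\ddot L$ and changes only levels at most $3$.

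Finally, $\hat T$, $\hat p$, $\hat c$, $B$, and $u$ are functions of $t$, $L$, $\zeta_4,\zeta_5,\zeta_6,e_3,e_4$. These states have level at least $4$ and are unchanged, so no algebraic loop arises. Solutions of the implemented closed loop are smooth, and reversing the two substitutions recovers (5)–(8). ∎

Given a guess $a_0\in\mathcal A$, the intended initial values are
$$\hat a=a_0,\qquad s_r=0,\qquad x_c=0,\qquad \zeta_j=(a_0,0),\qquad e_j=0\qquad(j\ge1).$$
The implemented initial state is computed from these as if $\xi(0)=\dot\xi(0)=0$ and $\dot L(0)=L^{[1]}(0)$. The resulting discrepancy is accounted for below.

### C. Passivity and Closed-Loop Stability Analyses

Fix $\mathcal K$, $\mu$, and $0<T_-<T_+$. Apply Lemma 1 with $\mathcal T=[T_-/2,\,T_++T_-/2]^m$, and fix a tolerance $0<\delta\le\min\{1,r_0,T_-/4\}$.

Call the data *admissible* if the reference is in $\mathcal R(\mathcal K,\mu)$, $a,a_0\in\mathcal A$, $c\in\mathcal C$, $T_a(t)\in[T_-,T_+]^m$ for all $t$, and at $t=0$
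$$|p|+|\dot p|+\sum_{j=0}^1\Big(|T^{(j)}-T_a^{(j)}|+|T^{(j)}-T_{a_0}^{(j)}|\Big)\le\delta_0.\tag{13}$$
This asks for a smooth start. It does not require $a_0$ to be close to $a$, and Theorem 3 removes it.

The parameters are chosen in the order $\theta,k,\varepsilon,\eta,\delta_0$, with $k$ large and the others small. Constants $C$ depend only on the fixed quantities and on $\theta$. Constants $K$ may also depend on $k$ and $\varepsilon$, but not on $\eta$. The symbol $o(1)$ denotes a quantity that tends to zero with $\delta_0$ when the gains are fixed. All three are uniform in time and over admissible data.

Let $R=1+\operatorname{diam}(\mathcal A)\sqrt{\lambda_{\max}(\Upsilon)/\lambda_{\min}(\Upsilon)}$. Let $[0,t_1)$ be the maximal interval on which the solution exists and
$$|p|,\ |\dot p|,\ |T-T_a|,\ |\tilde T|,\ |\dot{\tilde T}|,\ |z|<\delta,\qquad|\tilde a|<R.\tag{14}$$

This interval is nonempty for small $\delta_0$. At $t=0$, the signal $\hat T$ and its derivative equal those of $T_{a_0}$. By (11) and (13), the initial values of $\tilde T$, $\dot{\tilde T}$, $\hat c-c$, $\xi$, $\dot\xi$, and $\dot L-L^{[1]}$ are therefore $o(1)$. Hence $X(0)$ is within $o(1)$ of its intended value, and $w(0)=o(1)$. Since $W(a_0-a)=\bar\Pi_d^\top(T_{a_0}-T_a)$, also $z(0)=o(1)$.

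On $[0,t_1)$, both $T$ and $\hat T$ lie in $\mathcal T$. By (4), (7), and (9), the quantities $\ddot p$, $\bar M$, $\bar M^{-1}$, $\dot{\bar M}$, $w$, and $\zeta_j$ are bounded by $C$. The first two derivatives of $\hat T$ are bounded by $K$. All norms below are taken on $[0,t]$ with $t<t_1$.

**Theorem 1.** *For sufficiently large $k$, the map $\Delta\mapsto w+\alpha$ is output strictly passive on $[0,t_1)$. Specifically, the function*
$$V=\tfrac12\tilde a^\top\Upsilon^{-1}\tilde a+\tfrac1{2k}w^\top(\bar M+I)w$$
*satisfies*
$$\dot V\le-\beta(|w|^2+|\alpha|^2)+\Delta^\top(w+\alpha),\tag{15}$$
*with $\beta>0$ independent of $k,\varepsilon,\eta$.*

*Proof.* Using (6), and $W\tilde a=\bar M\alpha+w-\Delta$ from (9),
$$\begin{aligned}\dot V&=-(\bar M\alpha+w-\Delta)^\top(w+\alpha)+w^\top(\bar M+I)\alpha+\tfrac1{2k}w^\top\dot{\bar M}w\\&=-\alpha^\top\bar M\alpha-|w|^2+\Delta^\top(w+\alpha)+\tfrac1{2k}w^\top\dot{\bar M}w.\end{aligned}$$
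Take $k$ above the uniform bound on $|\dot{\bar M}|$. Take $\beta\le1/2$ below the uniform lower bound on the eigenvalues of $\bar M$. ∎

The next two lemmas show that the rest of the closed loop has arbitrarily small gain from $(w,\alpha)$ to $\Delta$.

**Lemma 3.** *For sufficiently small $\theta$, $\eta$, and $\delta_0$,*
$$\|\tilde T^{(j)}\|\le K\eta^{2-j}\|p\|_*+o(1),\qquad j=0,1,2,\tag{16}$$
$$\|\xi-p\|_*\le K\eta\|p\|_*+o(1).\tag{17}$$

*Proof.* Equations (3) and (8) give
$$\ddot L=J^{-1}\tilde T+L^{[2]}+\eta^{-2}(e_4+\eta\dot e_4).$$
A second expression follows by differentiating $L=\psi(\ell,T,c)$ twice and writing $\ddot T=\ddot{\hat T}+\ddot{\tilde T}$. Apart from the term $\partial_T\psi\,\ddot{\tilde T}$, the result is the chain-rule formula for $L^{[2]}$, with $\ell(\rho)$ and its derivatives, $T$, $\dot T$, and $c$ in place of $\ell(\rho_d)$ and its derivatives, $\hat T$, $\dot{\hat T}$, and $\hat c$.

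All these arguments lie in a compact set independent of $\eta$, and $|\hat c-c|\le C|\tilde T|$ by Lemma 1. Equating the two expressions gives
$$\ddot{\tilde T}_i=-\eta^{-2}\kappa_i(e_{4,i}+\eta\dot e_{4,i})+d_i,\qquad \kappa_i=-1/\partial_T\psi_i(\ell_i,T_i,c),\tag{18}$$
where
$$|d|\le K\big(|p|+|\dot p|+|\ddot p|+|\tilde T|+|\dot{\tilde T}|\big).$$
Each $\kappa_i$ lies in a compact interval $I_\kappa\subset(0,\infty)$ independent of the gains, and $|\dot\kappa_i|\le K$.

The vector $Z_i=(\tilde T_i,\eta\dot{\tilde T}_i,e_{1,i},\dots,e_{4,i})$ satisfies
$$\eta\dot Z_i=A(\kappa_i)Z_i+\eta^2(0,d_i,0,0,0,0)^\top.$$
The characteristic polynomial of $A(\kappa)$ is proportional to
$$\lambda^2(1+\theta\lambda)^4+\kappa(1+\lambda).$$
As $\theta\to0$, two of its roots approach those of $\lambda^2+\kappa\lambda+\kappa$, and the other four satisfy $\theta\lambda\to-1$. The convergence is uniform on $I_\kappa$. Fix $\theta$ so that $A(\kappa)$ is Hurwitz on $I_\kappa$.

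Let $P_\kappa>0$ solve $A^\top P_\kappa+P_\kappa A=-I$. It depends smoothly on $\kappa$, so $V_i=Z_i^\top P_{\kappa_i}Z_i$ obeys
$$\dot V_i\le-(\eta^{-1}-K)|Z_i|^2+C\eta|Z_i||d_i|.$$
For small $\eta$, the comparison lemma applied to $\sqrt{V_i}$ gives $\|Z\|\le C\eta^2\|d\|+o(1)$. Also, $\|d\|\le K\|p\|_*+K\eta^{-1}\|Z\|$. Absorbing the last term gives
$$\eta^{-2}\|Z\|+\|d\|\le K\|p\|_*+o(1).$$
Together with (18), this proves (16).

Since $p,\dot p,\ddot p$ are bounded by $C$, (16) gives $|\tilde T^{(j)}|\le K\eta^{2-j}$ for small $\delta_0$. The first two derivatives of $T$, and hence of $L$, $B$, and $\bar B$, are then bounded by $K$. Moreover, $|\bar B-B|\le K\eta^2$. Applying (1) to (10) gives
$$|B_2-B|\le K\eta,\qquad|\dot B_1|+|\dot B_2|\le K,\qquad|\ddot B_2|\le K/\eta.$$
Thus $|E^{(i)}|\le K\eta^{1-i}$ for $i=0,1,2$. Leibniz's rule and (16) yield
$$\|(E\tilde T)^{(j)}\|\le K\eta^{3-j}\|p\|_*+o(1),\qquad j=0,1,2.$$
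By (11), this proves (17). ∎

**Lemma 4.** *Let $N=\|(w,\alpha)\|$ and $x=(\xi,s_r,x_c)$. For sufficiently small $\theta$, $\eta$, and $\delta_0$,*
$$\|x\|+\|p\|+\|\dot p\|+\|\tilde T\|+\|\dot{\tilde T}\|+\|\zeta_6-\zeta_0\|+\|\Delta\|\le\gamma N+o(1),\tag{19}$$
*where $\gamma=C/k+Ck\varepsilon+K\eta$.*

*Proof.* Since $s=s_r+w/k$, (5) reads
$$\dot\xi=-\Lambda\xi+s_r+w/k,\qquad\dot s_r=-C_cx_c,\qquad\dot x_c=A_cx_c+B_c(s_r+w/k).$$
For $w=0$, the derivative of $|s_r|^2+x_c^\top P_cx_c$ is $-x_c^\top Q_cx_c$. If $x_c\equiv0$, then $B_cs_r=0$ and so $s_r=0$. LaSalle's theorem and $\Lambda>0$ show that this linear system is exponentially stable.

Using also $\ddot\xi=\alpha-C_cx_c-\Lambda\dot\xi$, it follows that
$$\|x\|+\|\dot\xi\|+\|\ddot\xi-\alpha\|\le(C/k)N+o(1).$$
In particular, $\|\xi\|_*\le CN+o(1)$. For small $\eta$, (17) then gives $\|p\|_*\le CN+o(1)$. Substituting this into (16) and (17) yields
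$$\|p\|+\|\dot p\|+\|\ddot p-\alpha\|+\|\tilde T\|+\|\dot{\tilde T}\|\le(C/k+K\eta)N+o(1).$$

By (6), $\|\dot\zeta_0\|\le CkN$. Six applications of (1) give
$$\|\zeta_6-\zeta_0\|\le Ck\varepsilon N+o(1).$$

Finally, (4), (9), and $\bar\Pi_d^\top\hat T=Wa_f-w_f$ give the identity
$$\Delta=\bar M(\alpha-\ddot p)+(\bar\Pi^\top T-\bar\Pi_d^\top\hat T)+(W-Y)a+W(a_f-\hat a)-(w_f-w).$$
The second and third terms are bounded by $C(|p|+|\dot p|+|\tilde T|)$. Every term has now been estimated as required. ∎

Choosing $k$, then $\varepsilon$, then $\eta$ makes $\gamma$ as small as desired.

**Corollary 1.** *If $\gamma\le\beta/8$, then for $t<t_1$,*
$$V(t)+\tfrac\beta2\|(w,\alpha)\|_2^2\le V(0)+o(1),\qquad|\tilde a(t)|\le R-1+o(1).$$

*Proof.* Let $N=\|(w,\alpha)\|_2$. By (19),
$$\int_0^t\Delta^\top(w+\alpha)\,d\tau\le\sqrt2\gamma N^2+o(1)N\le\tfrac\beta2N^2+o(1).$$
Integrating (15) proves the first claim. The second follows from
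$$\frac{|\tilde a|^2}{2\lambda_{\max}(\Upsilon)}\le V,\qquad V(0)\le\frac{\operatorname{diam}(\mathcal A)^2}{2\lambda_{\min}(\Upsilon)}+o(1).\qquad∎$$

**Theorem 2.** *Consider the CDPR of Section II-B. Fix $\mathcal K,\mu,T_-,T_+,\delta$ as above, any of the three attitude errors, any $\Lambda,\Upsilon>0$, and any SPR compensator. There are constants $\theta,k,\varepsilon,\eta,\delta_0>0$ such that, for all admissible data, the encoder-only controller of Lemma 2 has the following properties.*

1. *The solution exists for all $t\ge0$, and all states and inputs are bounded.*
2. *For all $t\ge0$, $|p|$, $|\dot p|$, and $|T-T_a|$ are less than $\delta$. In particular, $0<T_--\delta<T_i<T_++\delta$.*
3. *As $t\to\infty$, $p\to0$, $\nu-\nu_d\to0$, and $T-T_a\to0$.*

*Proof.* Work first on $[0,t_1)$, and let $N=\|(w,\alpha)\|_\infty$. By (9), (14), and (19),
$$N\le C+C\gamma N+o(1).$$
For small $\gamma$ and $\delta_0$, this gives $N\le C$. Every term on the left of (19) is therefore at most $C\gamma+o(1)$ in $\mathcal L_\infty$.

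Differentiating $z$ gives
$$\dot z=-k\bar M^{-1}(z+\Delta)+\dot W\tilde a-W\Upsilon W^\top(w+\alpha).$$
The last two terms are bounded by $C$, so
$$\tfrac12\tfrac d{dt}|z|^2\le-(k/C)|z|^2+C(k|\Delta|+1)|z|.$$
Since $z(0)=o(1)$,
$$\|z\|_\infty\le C\|\Delta\|_\infty+C/k+o(1)\le C\gamma+o(1).$$
The same bound holds for
$$T-T_a=\tilde T+U\big[z+W(a_f-\hat a)-(w_f-w)\big].\tag{20}$$

Choose $\gamma$ and then $\delta_0$ small enough that the first six quantities in (14) are at most $\delta/2$. Corollary 1 also gives $|\tilde a|\le R-1/2$. The states $x,\zeta_j,Z,B_1,B_2$ are bounded by the preceding estimates. So are $u$, $\dot L$, and the terms subtracted in Lemma 2. The solution therefore stays in a compact subset of its domain and never reaches the boundary of (14). Hence $t_1=\infty$, which proves 1 and 2.

Corollary 1 now gives $w,\alpha\in\mathcal L_2$. By (19), (9), and (20), the signals $p$, $\dot p$, and $T-T_a$ are in $\mathcal L_2$. Each has a bounded derivative, so each tends to zero. Finally, $|\nu-\nu_d|\le C(|p|+|\dot p|)$. ∎

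The gains in Theorem 2 are uniform over a class of references. This uniformity allows the smallness condition (13) to be removed.

**Theorem 3.** *Fix a reference in $\mathcal R(\mathcal K,\mu)$, numbers $0<T_-<T_+$ and $\mu_0>0$, and a compact set $\mathcal K_0\subset\mathcal W$. Suppose that $(\rho,c)\mapsto\psi(\ell(\rho),T,c)$ is injective on $\mathcal K_0\times\mathcal C$ for each $T\in[T_-,T_+]^m$. Then one controller, measuring only $L$, has the following property. For every $c\in\mathcal C$, every $a\in\mathcal A$ with $T_a\ge T_-$ at all times, and every initial state with*
$$\rho(0)\in\mathcal K_0,\qquad T(0)\in[T_-,T_+]^m,\qquad|\nu(0)|+|\dot L(0)|\le\mu_0,$$
*all signals are bounded, $T\ge T_-/2$ at all times, and conclusion 3 of Theorem 2 holds. The controller applies a constant input for a short time and then runs the law of Lemma 2, on a reference modified over a finite interval.*

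By Lemma 1, the injectivity hypothesis holds on a sufficiently small ball around any pose in $\mathcal W$, however far that pose is from $\rho_d(0)$. The radius does not depend on the gains or on $\mu_0$.

*Proof.* *Start-up.* Apply a constant input $u_0$ on $[0,t_0]$. For small $t_0$, compactness gives $T\ge T_--O(t_0)$ and uniform bounds on the first six derivatives of $L$. Interpolate $L$ at six equally spaced times by a quintic polynomial $\check L$. Its derivatives through order five at $t_0$ have error $O(t_0)$.

The map $(\rho,T,c)\mapsto(L,T)$ is injective on $\mathcal K_0\times[T_-,T_+]^m\times\mathcal C$. Its differential is injective by the argument of Lemma 1, so it has a smooth left inverse near the image. Apply this inverse to $\check L$ and $\check T=u_0+J\ddot{\check L}$ to obtain a pose curve $\check\rho$. At $t_0$, the curves $(\check\rho,\check T)$ and $(\rho,T)$ agree through order three, up to $O(t_0)$.

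*Modified pose reference.* Cover $\mathcal K_0$ by finitely many open coordinate balls whose closed doubles lie in $\mathcal W$. Since $\mathcal W$ is connected, each ball has a smooth path in $\mathcal W$ that rests at its center for $t\le1$ and equals $\rho_d$ for $t\ge2$.

Select a ball containing $\check\rho(t_0)$. In its centered coordinates, add to its path the cubic Taylor polynomial of $\check\rho$ at $t_0$, multiplied by a cutoff $\phi(t-t_0)\in[0,1]$. Take $\phi=1$ near zero, with support short enough that the polynomial stays in the doubled ball and the cutoff vanishes before $t=1$. The Taylor coefficients are uniformly bounded, so $\phi$ can be chosen independently of $t_0$ and of the initial state. Call the resulting path $\rho_d'$.

*Modified pretension.* Let $Q(\rho)$ be the orthogonal projector onto $\ker\Pi^\top(\rho)$, and set
$$T_{pt}'=Q(\rho_d')\Big[\phi\big(\check T(t_0)+(t-t_0)\dot{\check T}(t_0)\big)+(1-\phi)T_{pt}\Big]+b(t-t_0)\,n(\rho_d').$$
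First take $b=0$. The true tension satisfies
$$T=QT+\Pi(\Pi^\top\Pi)^{-1}(M\dot\nu+D\nu+g).$$
The new nominal tension $T_a'$ is given by the same formula along $\rho_d'$, with $T_{pt}'$ in place of $QT$. Hence $T_a'$ and $\dot T_a'$ are within $O(t_0)$ of $T$ and $\dot T$ at $t_0$.

Both $T_a'$ and its derivative are uniformly bounded. Thus $T_a'\ge3T_-/4$ on $[t_0,t_0+h]$, for a fixed $h>0$ and all small $t_0$. Now take a fixed, smooth, compactly supported $b\ge0$ that vanishes near zero and is sufficiently large on $[h,2]$. Since $n\ge1$, this gives $T_a'\ge3T_-/4$ for all $t\ge t_0$, without changing anything near $t_0$.

*Application of Theorem 2.* Choose $a_0\in\mathcal A$ to minimize
$$|T_{a_0}'-\check T|+|\dot T_{a_0}'-\dot{\check T}|\quad\text{at }t_0.$$
Comparison with the true $a$ shows that the minimum is $O(t_0)$. The left side of (13), evaluated at $t_0$ for the modified reference, is therefore $O(t_0)$.

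All modified references lie in one class $\mathcal R(\mathcal K',\mu')$, and all $T_a'$ lie in one compact box. Neither depends on $t_0$. Obtain the gains and $\delta_0$ from Theorem 2 for this class, with $\delta\le T_-/4$. Then choose $t_0$ small enough that (13) holds. The modified reference eventually equals the original one, so the conclusions follow. ∎

If the robot starts in equilibrium under known holding torques, then $T(0)=u(0)$ and all the required derivatives vanish. The interpolation step is then unnecessary.

## IV. CDPR Example

This example is a hand calculation for the eight-cable robot of [1, Tables I and II], with massless cables obeying Hooke's law. The payload mass is $6.75$ kg and $c\approx2.51\times10^{-6}\ \mathrm N^{-1}$. Take the constant reference with position $(0,0,46.5)$ cm and identity attitude.

With lengths in centimeters and $\sigma_x,\sigma_y=\pm1$, the rows $\ell_i\Pi_i$ of the upper and lower cables are, respectively,
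$$(68\sigma_x,\ 30.5\sigma_y,\ 50.25,\ 491.25\sigma_y,\ -405.75\sigma_x,\ -418.5\sigma_x\sigma_y),$$
$$(69.5\sigma_x,\ 30.5\sigma_y,\ -50.25,\ -491.25\sigma_y,\ 336\sigma_x,\ -475.5\sigma_x\sigma_y).$$
The eight rows sum to zero, so $\ell$ is a positive null vector. Summing each group against $1$, $\sigma_x$, $\sigma_y$, and $\sigma_x\sigma_y$ shows that the rank is six. The pose therefore has wrench closure. A pretension of $1$ N per centimeter of length gives nominal tensions between $70$ and $110$ N, and Theorems 2 and 3 apply.

By contrast, consider the rigid-cable pose estimate that minimizes $|\ell(\rho)-L|^2$. Suppose that this estimate and the true pose both converge to the reference, with tensions in $(0,1000]$ N. The vertical component of the stationarity condition gives
$$\sum_{\rm upper}\frac{T_i}{1+cT_i}-\sum_{\rm lower}\frac{T_i}{1+cT_i}\to0.$$
Since $0\le T_i-T_i/(1+cT_i)\le cT_i^2$, the upper tension sum eventually exceeds the lower one by at most $10.1$ N.

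The vertical direction cosines of the two groups are below $0.56$ in magnitude, and their magnitudes differ by less than $0.0071$. The net upward cable force is therefore eventually below $0.56(10.1)+0.0071(4000)<35$ N. The payload weighs more than $66$ N, which contradicts convergence.

In this tension range, no controller that drives this rigid-cable pose error to zero can bring the payload to the reference. The controller of Theorem 2 brings it there with the same sensors.

## V. Conclusion

Adaptive asymptotic pose tracking was established for over-constrained CDPRs with massless elastic cables, one unknown stiffness parameter, and winch encoders as the only sensors. Wrench closure makes the pose recoverable, and a passivity and small-gain argument gives convergence with taut cables.

The gains are shown to exist but are not computed, and they may be large. Encoder noise, winch friction, cable mass, and independently unknown cable stiffnesses remain to be treated.
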